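# Tight Angle-to-Error Bounds for Linear Label Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear sorting function ranks $k$ labels by the scores $Wx$. Fotakis, Kalavasis, Kontonis and Tzamos learn such functions under standard Gaussian features by estimating every pairwise normal $W_i-W_j$ up to an angle $\theta$. They bound the resulting error on the ordered top $r$ labels by $O(kr\sqrt{\log (kr)}\,\theta)$. We show that the worst-case error is $\Theta(\min\{1,kr\theta\})$ in every dimension $d\ge2$. The lower bound holds for every procedure that sees only the estimated normals. The matching upper bound rests on a dimension-free separator theorem for linear classifiers. As a consequence, when each pairwise comparison is corrupted on an $\alpha$ fraction of the examples, the optimal top-$r$ error is $\Theta(\min\{1,kr\alpha\})$.

For the unordered top-$r$ set, with $r\le k/2$, we construct an example in which an angle of order $1/(k\,2^{\frac12\sqrt{\log_2 r}})$ already causes constant error. We also show that the best coefficient of $\theta$ for sets equals the maximum number of planar $r$-sets, up to a factor $O(\sqrt{\log 2r})$.

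## 1 Introduction

In Label Ranking, a learner maps a feature vector $x\in\mathbb R^d$ to a ranking of $k$ labels. A matrix $W\in\mathbb R^{k\times d}$ with distinct rows defines the *Linear Sorting Function* (LSF) that orders the labels by decreasing score $W_i\cdot x$. We write $\sigma_{1..r}(Wx)$ for the list of the first $r$ labels and $S_r(Wx)$ for the set of these labels. Features are always drawn from the standard Gaussian $\mathcal N_d$.

Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] learn LSFs under *bounded noise*: given $x$, each pair of labels is reported in the wrong order with probability at most $\eta<1/2$. Their top-$r$ result has two steps, linked by the distance

$$d_{\rm angle}(U,V)=\max_{i\ne j}\angle(U_i-U_j,\;V_i-V_j).$$

The first step is a polynomial-time algorithm that reaches $d_{\rm angle}\le\theta$, with probability $1-\delta$, from $\widetilde O\big(d\log(k/\delta)/(\theta(1-2\eta)^6)\big)$ samples. The second is a geometric inequality (their Lemma 15), which bounds the top-$r$ error by $O(kr\sqrt{\log(kr)}\,\theta)$. For fixed $\eta$, the two steps give error $\epsilon$ from $\widetilde O(dkr/\epsilon)$ samples.

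The rate $d/\theta$ in the first step is necessary even for one noiseless halfspace [Lon95]. The polynomial dependence on $k$ and $r$ comes entirely from the second step, and we ask how far that step can be improved.

**Definition 1** (Worst-Case Disagreement)**.** With suprema over $U,V\in\mathbb R^{k\times d}$ satisfying $d_{\rm angle}(U,V)\le\theta$, let

$$\mathrm{List}_d(k,r,\theta)=\sup\Pr_{x\sim\mathcal N_d}[\sigma_{1..r}(Ux)\ne\sigma_{1..r}(Vx)],$$

$$\mathrm{Set}_d(k,r,\theta)=\sup\Pr_{x\sim\mathcal N_d}[S_r(Ux)\ne S_r(Vx)].$$

### 1.1 Our Results

Throughout, $d,k\ge2$ and $\theta\in(0,1]$. All implicit constants are absolute.

**Ordered lists.** Our first result gives the exact order of the disagreement in all parameters.

**Theorem 1** (Tight Top-$r$ Disagreement)**.** *For every $r\in[k]$,*

$$\mathrm{List}_d(k,r,\theta)=\Theta(\min\{1,kr\theta\}).$$

So the logarithm can be removed, and nothing more can be gained. The lower bound is planar, which means that high dimension makes the problem harder by at most a constant factor.

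**Unordered sets.** If the order within the top $r$ is ignored, one may hope that an angle of $1/(k\,\mathrm{polylog}\,k)$ suffices for small constant error. Our second result is an example that rules this out.

**Theorem 2** (Unstable Top-$r$ Sets)**.** *For $1\le r\le k/2$,*

$$\mathrm{Set}_d(k,r,\theta)=\Omega\Big(\min\Big\{1,\;k\,2^{\frac12\sqrt{\log_2 r}}\,\theta\Big\}\Big).$$

Sets do admit a polynomial improvement over lists. An *$r$-set* of a planar point set is a subset of size $r$ that a line strictly separates from the other points. Let $f(k,r)$ be the maximum number of $r$-sets of $k$ points.

**Theorem 3** (Reduction to the Plane)**.** *For $1\le r\le k/2$,*

$$\mathrm{Set}_d(k,r,\theta)=O\big(f(k,r)\sqrt{\log 2r}\;\theta\big).$$

*If $\theta$ is small enough in terms of $k$ and $r$, then $\mathrm{Set}_d(k,r,\theta)\ge f(k,r)\,\theta/(2\pi)$.*

Dey [Dey98] proved that $f(k,r)=O(kr^{1/3})$. Hence, for fixed $\eta$, the algorithm of [FKKT22] learns the top-$r$ set from $\widetilde O(dkr^{1/3}/\epsilon)$ samples. We do not close the gap between Theorems 2 and 3. For small $\theta$, this amounts to the planar $k$-set problem.

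**Consequences for learning.** The *top-$r$ error* of a hypothesis is the probability that its top-$r$ list differs from that of the target. A distribution of examples with marginal $\mathcal N_d$ is *pairwise $\alpha$-corrupted* if each fixed pair of labels is ordered differently from the target LSF with probability at most $\alpha$. This probability is over both $x$ and the reported ranking.

**Theorem 4** (Lower Bounds for Learners)**.** *Let $r\in[k]$ and $\alpha\in(0,1/\pi]$. The procedures below may be randomized and improper.*

1. *Suppose a procedure receives only estimates of the target's pairwise normals, each accurate to angle $\theta$. On some instance, its top-$r$ error is $\Omega(\min\{1,kr\theta\})$ with probability at least $1/2$.*
2. *Every learner, with any number of samples, has top-$r$ error $\Omega(\min\{1,kr\alpha\})$ with probability at least $1/2$ on some pairwise $\alpha$-corrupted distribution.*
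3. *Given $\alpha$ and samples from a pairwise $\alpha$-corrupted distribution, a proper learner achieves top-$r$ error $O(kr\alpha)$ with probability $1-\delta$ in time $\mathrm{poly}(d,k,1/\alpha,\log(1/\delta))$.*

By Item 1 and [Lon95], a method that relies only on a uniform angle guarantee needs $\Omega(dkr/\epsilon)$ samples for small $\epsilon$, however it aggregates the pairs. This is a limit of the two-step method. We do not claim that every learner needs this many samples under bounded noise.

### 1.2 Our Techniques

Both examples rotate a planar configuration by $\theta$. To force constant error, the configuration needs many directions at which the top labels change, and these directions must be well spread. For lists, two arithmetic progressions on a circle suffice. For sets, we build $2r$ lines whose median level has a vertex at 90% of the points of a uniform grid of size $r\,2^{\Omega(\sqrt{\log r})}$.

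The upper bound of [FKKT22] treats one label at a time, and the logarithm in their bound for a single cone is necessary (Remark 1). We treat all labels together. We show that they can be split into two halves so that the winners under $U$ and $V$ lie in different halves with probability only $O(k^{0.9}\theta)$. Recursion gives $O(k\theta)$ for the top label, and random sampling extends this to the top $r$.

### 1.3 Related Work

The closest work is [FKKT22], whose inequality uses Nazarov's bound on the Gaussian surface area of cones [Naz03]. Their $\Omega(dk/\epsilon)$ sample lower bound is distribution-free and does not involve $r$. We know of no later improvement of their inequality, and our proofs do not use it. The recent multiclass learner of [DIM26] also aggregates pairwise halfspaces, and its error decomposition loses a factor $k^2$ on the additive pairwise error.

Counting changes along a random great circle is a Crofton-type argument, used for Gaussian noise sensitivity by Kane [Kan11]. Our sampling step is the Clarkson–Shor method [CS89]. The planar counterpart of the factor $kr$ is the bound of Alon and Győri [AG86] on $(\le r)$-sets. The recursion is modeled on planar separators [LT79].

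Tóth [Tót01] proved that $f(k,r)\ge k\,e^{\Omega(\sqrt{\log r})}$, and Nivasch [Niv08] simplified the construction. From them we take the idea of replacing lines by parallel bundles and adding a line of intermediate slope at each vertex. In their constructions the directions of change are tightly clustered, so they give a bound like Theorem 2 only when the error is tiny. Kovács and Tóth [KT17] make the point set dense, which controls distances and not directions. The new feature of our construction is the even spacing. A recent preprint [Ope26] gives a power saving over Dey's bound for halving lines, and Theorem 3 transfers any such bound to all dimensions.

## 2 Notation and Preliminaries

The vectors $x,g,g'$ are independent samples from $\mathcal N_d$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $u_{ij}$ and $v_{ij}$ for the unit vectors along $U_i-U_j$ and $V_i-V_j$. Ties at a Gaussian point have probability zero and are ignored.

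**Lemma 1** (Wedge Tail)**.** *Let $u,v$ be unit vectors with $\angle(u,v)\le\theta$, and let $L\ge0$. Then*

$$\Pr\big[(u\cdot x)(v\cdot x)<0\ \text{ and }\ \max\{|u\cdot x|,|v\cdot x|\}>L\theta\big]\le\theta e^{-L^2/2}.$$

*Proof.* Assume $u\neq v$, and let $R$ be the length of the projection of $x$ onto their span. The signs differ with probability at most $\theta/\pi$, independently of $R$. When they differ, both $|u\cdot x|$ and $|v\cdot x|$ are at most $|(u-v)\cdot x|\le R\theta$. Finally, $\Pr[R>L]=e^{-L^2/2}$. □

**Lemma 2** (Near Ties)**.** *Let $1\le r<k$ and $\tau>0$. With probability at most $2f(k,r)\tau$, there are $i\in S_r(Ux)$ and $j\notin S_r(Ux)$ with $u_{ij}\cdot x\le\tau$. For $r=1$ this bound is at most $2k\tau$.*

*Proof.* Let $x_\phi=x\cos\phi+g\sin\phi$. For all but finitely many $\phi\in[0,2\pi)$, the set $S_r(Ux_\phi)$ is an $r$-set of the planar points $(U_l\cdot x,U_l\cdot g)$. By convexity, each $r$-set occurs on a single arc. Thus $S_r(Ux_\phi)$ changes at most $f(k,r)$ times around the circle.

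Put $\beta=\arctan\tau$. The law of $(x_\phi,x_{\phi+\beta})$ does not depend on $\phi$, so averaging over $\phi$ gives

$$\Pr[S_r(Ux)\ne S_r(U(x+\tau g))]\le f(k,r)\,\tau/(2\pi).$$

If $i,j$ are as in the statement and $u_{ij}\cdot g<-1$, then $j$ beats $i$ at $x+\tau g$, so the set changes. Given $x$, this has probability greater than $1/7$. The lemma follows because $7/(2\pi)<2$. □

## 3 Lower Bound for Top-$r$ Disagreement

Padding with zero columns changes neither angles nor probabilities, so all our examples have $d=2$. A direction $x$ *has a tie at position $p$* if the $p$-th and $(p+1)$-st largest scores at $x$ are equal.

**Lemma 3** (Rotation)**.** *Suppose $U\in\mathbb R^{k\times2}$ has $M$ directions, pairwise at angle at least $\Delta$, each with a tie at some position $p\le r$. Then*

$$\mathrm{List}_2(k,r,\theta)\ge M\min\{\theta,\Delta\}/(2\pi).$$

*If all these ties are at position $r$, the same bound holds for $\mathrm{Set}_2(k,r,\theta)$.*

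*Proof.* Obtain $V$ by rotating every row of $U$ by $\theta$. Then $d_{\rm angle}(U,V)=\theta$ and $Vx=Ux'$, where $x'$ is $x$ rotated by $-\theta$.

Suppose $Ux$ and $Ux'$ have the same top-$r$ list, or the same top-$r$ set in the second case. The strict linear inequalities that define it then hold on the whole arc from $x'$ to $x$. So this arc contains none of the $M$ directions. Each of these directions therefore forces a disagreement on an arc of length $\theta$, and the initial parts of length $\min\{\theta,\Delta\}$ of these arcs are disjoint. □

*Proof of the lower bound in Theorem 1.* The top $k-1$ labels determine the ranking, so we may assume $r\le k-1$. Put

$$s=\lceil r/2\rceil,\qquad b=\lfloor k/(2s)\rfloor\ge k/(4s),\qquad \Delta=\pi/(2bs^2).$$

For each of the $b$ multiples $\beta$ of $2\pi/b$, place $2s$ rows on the unit circle, at the angles

$$\beta+2p\Delta\quad(0\le p<s)\qquad\text{and}\qquad\beta+2sq\Delta\quad(1\le q\le s).$$

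These angles lie in $[\beta,\beta+\pi/b]$. Place any remaining rows on the circle at distinct angles in $(\pi/b,2\pi/b)$.

The rows indexed by $p$ and $q$ tie in the direction $\beta+(p+sq)\Delta$. Only the rows strictly between them score higher, and there are at most $2s-2\le r-1$ of those. So the tie is at a position at most $r$.

These directions are $M=bs^2\ge kr/8$ distinct multiples of $\Delta$, and $M\Delta=\pi/2$. Lemma 3 gives disagreement at least $\min\{kr\theta/(16\pi),\,1/4\}$. □

## 4 The Matching Upper Bound

Fix $U,V$ with $d_{\rm angle}(U,V)\le\theta$. We call $(i,j)$ an *$r$-witness* at $x$ if

$$i\in S_r(Ux),\qquad j\in S_r(Vx),\qquad u_{ij}\cdot x>0>v_{ij}\cdot x.$$

The main result of this section is the following lemma. Its tail bound will be used again for sets.

**Lemma 4** (Witness Probability)**.** *For every $L\ge0$,*

$$\Pr[\text{some $r$-witness $(i,j)$ has } u_{ij}\cdot x>L\theta]\le Ckr\theta\,e^{-L^2/22}.$$

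*Proof of the upper bound in Theorem 1.* If the two top-$r$ lists differ, their entries at the first differing position form an $r$-witness. Apply Lemma 4 with $L=0$. □

### 4.1 The Proof of Lemma 4

Let $i(x)$ and $j(x)$ be the top labels of $Ux$ and $Vx$. The key step is the next lemma, which we prove in Section 4.2.

**Lemma 5** (Gaussian Separator)**.** *There is a set $B\subseteq[k]$ of size $\lfloor k/2\rfloor$ such that*

$$\Pr[\text{exactly one of } i(x),j(x)\text{ lies in }B]\le Ck^{0.9}\theta.$$

**The case $r=1$.** The only possible witness is $(i(x),j(x))$. Let $m=\lceil e^{10L^2/22}\rceil$. Starting from $[k]$, split every part $S$ with more than $m$ labels by applying Lemma 5 to the rows indexed by $S$. Call the final parts *blocks*.

Suppose $i(x)$ and $j(x)$ lie in different blocks. They were separated when some part $S$ was split, and they are also the two top labels within $S$. Each split shrinks a part to at most $2/3$ of its size. So this event has probability at most

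$$C\theta\sum_{S\text{ split}}|S|^{0.9}=C\theta\sum_{l\in[k]}\ \sum_{S\text{ split},\ S\ni l}|S|^{-0.1}\le Ck\theta\,m^{-0.1}.$$

At most $km$ pairs lie within blocks. By Lemma 1, one of them is a witness with $u_{ij}\cdot x>L\theta$ with probability at most $km\theta e^{-L^2/2}$. By the choice of $m$, both bounds are $O(k\theta e^{-L^2/22})$.

**General $r$.** Let $R$ contain each label independently with probability $p=1/(2r)$. Fix $x$ and an $r$-witness $(i,j)$ with $u_{ij}\cdot x>L\theta$. At most $2r-2$ labels are above $i$ under $U$ or above $j$ under $V$, and neither $i$ nor $j$ is among them.

With probability at least $p^2(1-p)^{2r-2}\ge p^2/e$, the set $R$ contains $i$ and $j$ and none of these labels. In that case $(i,j)$ is a $1$-witness for the rows in $R$. Applying the case $r=1$ to each $R$, we bound the probability in Lemma 4 by

$$e\,p^{-2}\cdot C\,\mathbf E|R|\cdot\theta e^{-L^2/22}=O(kr\theta e^{-L^2/22}).\qquad\square$$

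### 4.2 The Proof of Lemma 5

We need to know that few points of a cone are close to two non-parallel bounding hyperplanes.

**Lemma 6** (Corners)**.** *Let $K=\{x:v_l\cdot x\ge0\text{ for all }l\}$ for finitely many unit vectors $v_l$. Let $\tau>0$ and $\psi\in(0,1]$. Call $x\in K$ a corner if two of these vectors $v,v'$ satisfy $v\cdot x\le\tau$, $v'\cdot x\le\tau$ and $\sin\angle(v,v')\ge\psi$. Then*

$$\Pr[x\text{ is a corner}]\le C\tau^2/\psi^3.$$

We prove this in Section 4.3. Lemma 5 is trivial if $\theta>k^{-0.9}$, so assume $\theta\le k^{-0.9}$ and set

$$\Lambda=2\sqrt{\ln k},\qquad\tau=\Lambda\theta,\qquad\psi=k^{-1/4},\qquad t=\tau/\psi.$$

For a fixed $n\in[k-1]$, let $B=S_n(Ug)$. We will show that

$$\Pr_{x,g}[i(x)\notin B,\ j(x)\in B]\le Ck^{0.9}\theta.\tag{1}$$

The complement of $B$ is $S_{k-n}(U(-g))$, so (1) also bounds the opposite event. Taking $n=\lfloor k/2\rfloor$ and fixing a suitable $g$ then proves the lemma.

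Let $y=x+tg$. We split the event in (1) according to whether $i(y)\in B$.

**Case 1: $i(y)\in B$.** Adding $tg$ increases the score of every label in $B$ relative to every label outside $B$. Hence $i(x)\in B$ implies $i(y)\in B$.

Let $\chi_l$ be the indicator of the cone $\{i(\cdot)=l\}$. Put $p_l=\mathbf E\chi_l(x)$ and $p_l(g)=\mathbf E_x\chi_l(x+tg)$. Then

$$\Pr[i(x)\notin B,\ i(y)\in B]=\mathbf E_g\sum_{l\in B}\big(p_l(g)-p_l\big)\le\sum_{l\in[k]}\mathbf E_g|p_l(g)-p_l|.$$

Since $\chi_l$ is scale invariant, $p_l(g)=T_\rho\chi_l(g)$, where $T_\rho$ is the Ornstein–Uhlenbeck operator and $\rho=t/\sqrt{1+t^2}\le t$. On mean-zero functions, $T_\rho$ has $L^2$ operator norm $\rho$ [OD14, Chapter 11]. So the last sum is at most $t\sum_l\sqrt{p_l}\le t\sqrt k$.

**Case 2: $i(y)\notin B$.** We first discard two sets of points $x$.

- Discard $x$ if some pair $(l,l')$ that $U$ and $V$ order differently has $\max\{|u_{ll'}\cdot x|,|v_{ll'}\cdot x|\}>\tau$. By Lemma 1, this has probability at most $k^2\theta e^{-\Lambda^2/2}=\theta$.
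- Discard $x$ if it is a corner of one of the $k$ cones $\{x:v_{jl}\cdot x\ge0\text{ for all }l\ne j\}$. By Lemma 6, this has probability at most $Ck\tau^2/\psi^3$.

Fix a remaining $x$. Write $j=j(x)$ and $N(x)=\{l\ne j:v_{jl}\cdot x\le\tau\}$.

Suppose $j\in B$ and $l=i(y)\notin B$. Then $u_{jl}\cdot g>0$ and $u_{jl}\cdot y\le0$, so

$$u_{jl}\cdot x\le-t\,u_{jl}\cdot g<0<v_{jl}\cdot x.$$

Since $x$ was not discarded, both $|u_{jl}\cdot x|$ and $v_{jl}\cdot x$ are at most $\tau$. Thus Case 2 implies

$$|u_{jl}\cdot g|\le\tau/t=\psi\quad\text{for some }l\in N(x).\tag{2}$$

By Lemma 2, $N(x)$ is nonempty with probability at most $2k\tau$. When it is nonempty, fix $l_0\in N(x)$. The point $x$ is not a corner and $\theta\le\psi$. So for every $l\in N(x)$ we can write

$$u_{jl}=\pm v_{jl_0}+z_l,\qquad\|z_l\|\le\sqrt2\,\psi+\theta\le3\psi.$$

Except with probability $2ke^{-\Lambda^2/2}=2/k$ over $g$, all these vectors satisfy $|z_l\cdot g|\le3\psi\Lambda$. In that case (2) forces $|v_{jl_0}\cdot g|\le4\psi\Lambda$. Hence (2) has probability at most $C\psi\Lambda$ given $x$.

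**Combining the cases.** The left side of (1) is at most

$$t\sqrt k+\theta+\frac{Ck\tau^2}{\psi^3}+Ck\tau\psi\Lambda\ \le\ C\theta\Lambda^2\big(k^{3/4}+k^{7/4}\theta\big)\ \le\ C\theta\,k^{0.85}\ln k.$$

This is $O(k^{0.9}\theta)$. □

### 4.3 The Proof of Lemma 6

Assume $\tau\le\psi/200$, since otherwise the bound is trivial. We pass to a random three-dimensional section.

Let $G$ be the matrix with columns $x,g,g'$. Put $a_l=G^\top v_l$ and $Q=\{z\in\mathbb R^3:a_l\cdot z\ge0\text{ for all }l\}$. Call a unit vector $z\in Q$ *sharp* if two of the vectors $a_l$, say $a$ and $a'$, satisfy

$$\|a\|,\|a'\|\le4,\qquad a\cdot z\le\tau,\quad a'\cdot z\le\tau,\qquad|z\cdot(a\times a')|\ge\psi.$$

Suppose $x$ is a corner, with vectors $v$ and $v'=v\cos\beta+w\sin\beta$, where $w\perp v$ is a unit vector and $\sin\beta\ge\psi$. Given $x$, the vectors $(v\cdot g,v\cdot g')$ and $(w\cdot g,w\cdot g')$ are independent standard Gaussians in the plane. With constant probability, both have norm at most $2$ and their determinant has absolute value at least $1$. In that case $e_1$ is sharp.

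The law of $G$ is invariant under right multiplication by orthogonal matrices. So $\Pr[e_1\text{ is sharp}]$ equals the expected fraction of the sphere that is sharp. It remains to prove the following deterministic bound.

**Claim 1.** *For every $G$, the sharp vectors have area at most $C\tau^2/\psi^3$.*

*Proof.* By symmetry, it suffices to consider sharp vectors $z$ with $z_3=\|z\|_\infty\ge1/\sqrt3$. Map such a vector to $p=(z_1,z_2)/z_3$. This map does not decrease area, and its image lies in the compact convex set

$$P=\{p\in[-1,1]^2:(p,1)\in Q\}.$$

The affine functions $\varphi(q)=a\cdot(q,1)$ and $\varphi'(q)=a'\cdot(q,1)$ are nonnegative on $P$ and at most $2\tau$ at $p$. Their gradients $n,n'$ have norm at most $4$.

The component of $a\times a'$ orthogonal to $z$ has norm

$$\|z\times(a\times a')\|=\|(a'\cdot z)a-(a\cdot z)a'\|\le8\tau.$$

Therefore $|\det(n,n')|=|(a\times a')_3|\ge\psi/\sqrt3-8\tau\ge\psi/2$.

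For $\omega\in\mathbb R^2$, let $q(\omega)$ minimize $\omega\cdot q$ over $P$. This point is unique for almost every $\omega$. Consider $\omega=sn+s'n'$ with $s,s'\in[1,2]$. Such vectors fill an area of at least $\psi/2$ inside the disc of radius $16$.

For each such $\omega$, the function $s\varphi+s'\varphi'$ is at most $8\tau$ at $p$, and hence also at $q(\omega)$. So $\varphi$ and $\varphi'$ lie in $[0,8\tau]$ at both points. Cramer's rule gives $\|p-q(\omega)\|\le128\tau/\psi$.

Now measure the pairs $(p,\omega)$ with $\|\omega\|\le16$ and $\|p-q(\omega)\|\le128\tau/\psi$. If the image of the sharp vectors has area $A$, Fubini's theorem gives $A\psi/2\le C(\tau/\psi)^2$. □

**Remark 1.** Lemma 13 of [FKKT22] bounds the disagreement of two cones by $O(\sqrt{\log k}\,\theta)$ when their $k$ normals are matched within angle $\theta$. That bound is tight. In $\mathbb R^{k+1}$, take $v_l=e_0$ and $u_l=e_0\cos\theta-e_l\sin\theta$ for $l\in[k]$. The cones disagree when $0\le x_0<\tan\theta\cdot\max_{l\ge1}x_l$, which has probability $\Omega(\min\{1,\theta\sqrt{\log k}\})$. Theorem 1 shows that the cells of an LSF cannot all behave in this way at once.

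## 5 Disagreement of Top-$r$ Sets

The regular $k$-gon has $k$ equally spaced directions with a tie at position $r$. It also shows that $f(k,r)\ge k$.

*Proof of Theorem 3.* A planar configuration with $f(k,r)$ $r$-sets has $f(k,r)$ directions at which the top-$r$ set changes. Lemma 3 gives the lower bound once $\theta$ is below the smallest angle between them.

For the upper bound, suppose $S_r(Ux)\ne S_r(Vx)$. Choose $i\in S_r(Ux)\setminus S_r(Vx)$ and $j\in S_r(Vx)\setminus S_r(Ux)$. Then $(i,j)$ is an $r$-witness. Set $L=\sqrt{22\ln 2r}$.

By Lemma 2, the case $u_{ij}\cdot x\le L\theta$ has probability at most $2f(k,r)L\theta$. By Lemma 4, the other case has probability at most $Ck\theta\le Cf(k,r)\theta$. □

Theorem 2 follows from the next lemma.

**Lemma 7** (Evenly Spaced Median Level)**.** *For every $r\ge64$, there are $2r$ distinct lines $t\mapsto st+y$ and an integer $M\ge r\,2^{\frac12\sqrt{\log_2r}}/32$ with the following property. For at least $0.9M$ of the values $t=(q+\frac12)/M$, $0\le q<M$, the $r$-th and $(r+1)$-st highest lines meet at $t$.*

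*Proof of Theorem 2.* For $r<64$, apply Lemma 3 to the regular $k$-gon. Otherwise let $b=\lfloor k/(2r)\rfloor\ge k/(4r)$, and take $b$ equally spaced unit vectors in the plane. For each such vector $p$, with $p^\perp$ its rotation by $\pi/2$, and for each line $t\mapsto st+y$ of Lemma 7, create the row

$$p+\xi\,(y\,p+bs\,p^\perp).$$

Fill the remaining rows with distinct vectors of norm at most $\xi$.

At $x=p+(t/b)p^\perp$, with $t\in[0,1]$, this row has score $1+\xi(st+y)$. The angle between $x$ and $p$ is less than $\pi/b$. So, for sufficiently small $\xi>0$, the $2r$ rows attached to $p$ occupy the top $2r$ positions.

We obtain at least $0.9\,bM$ directions with a tie at position $r$. They are pairwise at angle at least $1/(2bM)$, because $\arctan(t/b)$ has derivative at least $1/(2b)$ on $[0,1]$. Lemma 3 gives

$$\mathrm{Set}_2(k,r,\theta)\ge\frac{0.9}{2\pi}\min\Big\{bM\theta,\frac12\Big\},\qquad\text{where}\quad bM\ge\frac{k\,2^{\frac12\sqrt{\log_2r}}}{128}.\qquad\square$$

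### 5.1 The Proof of Lemma 7

Set $J=\lfloor\sqrt{\log_{16}(r/4)}\rfloor\ge1$ and $a=\lfloor(r/4)^{1/J}\rfloor$. Then $a\ge16^J$. Since $(1+1/a)^J\le2$, we also have $r/8\le a^J\le r/4$. We take $M=(2a)^J$, which is large enough because $J\ge\frac12\sqrt{\log_2r}-2$.

The construction has $J$ rounds. Each round multiplies the number of lines by about $a$ and the number of marked crossings by $2a$. We allow the number of lines above a crossing to drift, and we correct the drift at the end.

**The guiding curves.** Put $\lambda_j=(2a)^{-j}$ and $w_j=2^{-j}\lambda_j=(4a)^{-j}$. Divide $[0,1]$ into closed intervals of length $\lambda_j$, called *$j$-intervals*. A $j$-interval $I$ has a midpoint $m_I$ and $2a$ children, numbered $0,\dots,2a-1$ from the left.

Let $F_0=0$. On the child $I'$ with number $q$, define

$$F_{j+1}(t)=F_j(t)+(-1)^{q+1}2^{-j-1}(t-m_{I'}).$$

The added term is a triangle wave. So every $F_j$ is continuous and linear on each $j$-interval, and

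$$|F_{j+1}-F_j|\le w_{j+1}/2.\tag{3}$$

For a $j$-interval $I$, let $\ell_I$ be the line that extends $F_j|_I$, and let $s_I$ be its slope. For $j\ge1$, this slope is an odd multiple of $2^{-j}$. Let $\mathcal R_j$ be the set of these lines, so $|\mathcal R_j|\le(2a)^j$.

At multiples $t$ of $\lambda_j$, both $F_j(t)$ and $s_It$ lie in $w_j\mathbb Z$. Hence distinct parallel lines of $\mathcal R_j$ are at vertical distance at least $w_j$.

A line $\ell$ *visits* an $i$-interval if $|\ell-F_i|\le w_{i+1}$ somewhere on it. The next claim limits how much the lines of $\mathcal R_j$ interfere with the curve. Its bound does not depend on $a$.

**Claim 2.** *Every $\ell\in\mathcal R_j$ visits at most $8^j$ of the $j$-intervals.*

*Proof.* Let $s$ be the slope of $\ell$. For an $i$-interval $I$ with $i<j$, put $z(I)=2^i(s-s_I)$. Since $s-s_I$ is an odd multiple of $2^{-j}$, we have $|z(I)|\ge2^{i-j}$.

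If $\ell$ visits a child of $I$, then (3) shows that $|\ell-F_i|\le w_{i+1}$ somewhere on that child. In particular, $\ell$ visits $I$. Within $I$, this inequality holds on an interval of length at most $2w_{i+1}/|s-s_I|=\lambda_{i+1}/|z(I)|$. So the number of visited children is at most

$$2+\frac1{|z(I)|}\le4\max\Big\{1,\frac1{2|z(I)|}\Big\}.$$

The number of visited $j$-intervals is at most the largest product of these bounds along a chain $I_0\supset\dots\supset I_{j-1}$. Fix a chain and write $z_i=z(I_i)$, so that $z_{i+1}=2z_i\pm1$. Call $i$ *small* if $|z_i|<1/2$.

If $i<i'$ are consecutive small indices, then $z_{i'}-2^{i'-i}z_i$ is an odd integer. Hence $2^{i'-i}|z_i|>1/2$, that is, $1/(2|z_i|)<2^{i'-i}$. The last small index $i$ satisfies $1/(2|z_i|)\le2^{j-i}$. These bounds telescope, so the product along the chain is at most $4^j\cdot2^j$. □

**The lines.** Let $\mathcal L_0$ consist of the two lines $\pm(t-\frac12)$. The family $\mathcal L_{j+1}$ consists of $\mathcal R_j$ and, for each $\ell\in\mathcal L_j$, the $a$ *copies*

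$$\ell+(4p+1-2a)\,w_{j+1},\qquad0\le p<a.$$

Each copy is shifted by at most $w_j/2-w_{j+1}$. The slopes of $\mathcal R_j$ do not occur in $\mathcal L_j$. By induction, parallel members of $\mathcal L_j$ are therefore at least $w_j$ apart, so all the lines are distinct. From $|\mathcal L_{j+1}|\le a|\mathcal L_j|+(2a)^j$ we get

$$|\mathcal L_J|\le2a^J+2^Ja^{J-1}\le3a^J.\tag{4}$$

The *site* of a $j$-interval $I$ is the point $P_I=(m_I,F_j(m_I))$. The two *own lines* of $I$ are $\ell_I(t)\pm2^{-j}(t-m_I)$, which we call rising and falling. They cross at $P_I$.

Copy $p$ of the falling line meets $\ell_I$ at the midpoint of child $2p$. Copy $p$ of the rising line meets $\ell_I$ at the midpoint of child $2a-1-2p$. Comparing slopes, the own lines of a child are $\ell_I$ and the copy that meets $\ell_I$ at that child's midpoint. By induction, the own lines of every $j$-interval belong to $\mathcal L_j$.

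Call a $j$-interval *clean* if every line of $\mathcal L_j$, other than its own two, satisfies $|\ell-F_j|\ge w_j/2$ throughout the interval. Call it *live* if it and all its ancestors are clean. The interval $[0,1]$ is live.

**Claim 3.** *At least $0.9M$ of the $J$-intervals are live.*

*Proof.* Let $I$ be a live $j$-interval with child $I'$.

- A copy of a line that is not an own line of $I$ stays at distance at least $w_{j+1}$ from $F_j$ on $I$. It also stays on the same side as the original line.
- A copy of an own line of $I$ that meets $\ell_I$ in another child is at distance at least $2^{-j}\lambda_{j+1}/2=w_{j+1}$ from $F_j$ on $I'$.

By (3), the child $I'$ is therefore clean unless some $\ell\in\mathcal R_j\setminus\{\ell_I\}$ comes within $w_{j+1}$ of $F_j$ on $I'$.

Such a line visits $I$. It is not parallel to $\ell_I$, since $w_j>w_{j+1}$, so the two slopes differ by at least $2^{1-j}$. It is then within $w_{j+1}$ of $\ell_I$ only on an interval of length at most $\lambda_{j+1}/2$, which meets at most two children.

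By Claim 2, at most $2\cdot8^j(2a)^j$ children are lost in this way. This is a fraction $8^j/a$ of all $(j+1)$-intervals. The total fraction lost over the $J$ rounds is at most $8^J/(7a)<0.1$. □

For a live $j$-interval $I$, let $D(I)$ be the number of lines of $\mathcal L_j$ strictly above $P_I$. List the live $j$-intervals from left to right, and let $T_j$ be the sum of the absolute differences between consecutive values of $D$.

**Claim 4.** $T_J\le a^J$.

*Proof.* Let $I'$ be a live child of $I$, with number $q$. Its site lies on $\ell_I$. We count the lines of $\mathcal L_{j+1}$ above this site.

By the first item in the proof of Claim 3, copies of lines other than the own lines of $I$ contribute $aD(I)$. A falling copy is above the site exactly when it meets $\ell_I$ in a later child. A rising copy is above it exactly when it meets $\ell_I$ in an earlier child. The even numbers above $q$ and the odd numbers below $q$ in $\{0,\dots,2a-1\}$ total $a-1$. Thus

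$$D(I')=aD(I)+(a-1)+\#\{\ell\in\mathcal R_j:\ell(m_{I'})>F_j(m_{I'})\}.$$

The first term has total variation at most $aT_j$. For $\ell\in\mathcal R_j$, Claim 2 shows that the zero set of $\ell-F_j$ is a union of at most $8^j$ points or intervals. By continuity, the indicator of $\ell>F_j$ changes at most $2\cdot8^j$ times on $[0,1]$. Therefore

$$T_{j+1}\le aT_j+2(16a)^j.$$

Since $T_0=0$, we get $T_J\le16^Ja^{J-1}\le a^J$. □

**Correcting the drift.** Consider two consecutive live sites of round $J$ whose values of $D$ differ by $n$ in absolute value. Add $n$ new lines that pass between them. Make these lines so steep that they lie above all live sites on one side and below all live sites on the other. Orient them to cancel the difference. No other consecutive difference changes.

After doing this for all consecutive pairs, every live site has the same number $D^\star$ of lines above it. By (4) and Claim 4, there are at most $4a^J\le r$ lines in total, so $D^\star\le r-2$.

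Add $r-1-D^\star$ new horizontal lines above all sites. Then add new horizontal lines below all sites until there are $2r$ lines. Each live site now has exactly $r-1$ lines above it and two lines through it. Claim 3 completes the proof of Lemma 7. □

## 6 Lower Bounds for Learners: The Proof of Theorem 4

**Proof of Item 1.** Take the matrices $U,V$ of Section 3. The exact normals of $U$ are a valid input for the target $U$ and also for the target $V$. For any hypothesis, the sum of its two top-$r$ errors is at least

$$\Pr[\sigma_{1..r}(Ux)\ne\sigma_{1..r}(Vx)]=\Omega(\min\{1,kr\theta\}).$$

So for one of the two targets, the error is at least half of this quantity with probability at least $1/2$.

**Proof of Item 2.** Take the same matrices with $\theta=\pi\alpha$. They order each fixed pair differently with probability $\theta/\pi=\alpha$. The noiseless distribution labeled by $U$ is therefore pairwise $\alpha$-corrupted for both targets. The argument of Item 1 applies.

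**Proof of Item 3.** We use two published algorithms.

- Suppose a homogeneous halfspace has error at most $\alpha$ on a distribution with marginal $\mathcal N_d$. The algorithm of [ABL17] finds, with probability $1-\delta$ and in time $\mathrm{poly}(d,1/\alpha,\log(1/\delta))$, a normal vector within angle $O(\alpha)$ of that halfspace's normal.
- Suppose we have estimates within angle $\theta$ of all pairwise normals of an LSF. The convex program of [FKKT22, Appendix A.2, Claim 5] finds, in polynomial time, an LSF within $d_{\rm angle}=O(\theta)$ of it.

Run the first algorithm on each pair with confidence parameter $\delta/k^2$, and pass the estimates to the second. The output is within angle $O(\alpha)$ of the target. If this angle is at most $1$, Theorem 1 bounds the top-$r$ error by $O(kr\alpha)$. Otherwise $\alpha=\Omega(1)$ and the bound is trivial. □

**Remark 2.** For $r\le k/2$, the same proof applies to top-$r$ sets, with Theorems 2 and 3 in place of Theorem 1. In particular, corrupting each pair on a fraction $O\big(1/(k\,2^{\frac12\sqrt{\log_2k}})\big)$ of the examples can force every learner to misidentify the top half of the labels on a constant fraction of inputs.
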